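# Function Values and Finite Termination for Nonsmooth Convex Programs with Unknown Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate gradient method minimizes a strictly convex quadratic in a number of steps bounded by the size of the problem, whatever its coefficients. We ask how much of this survives for nonsmooth convex programs, and what function values contribute. The objective is an unknown member of a known semialgebraic family of size $s$, and it has a minimizer in a known ball of radius $R$. Value functions of linear, second-order cone and semidefinite programs with unknown real data form such families, with $s$ polynomial in their dimensions. We give a deterministic algorithm that uses only exact function values, and prove three results. (i) If every member is a finite maximum of convex polynomials, possibly exponentially many, then $\operatorname{poly}(s)$ values give an exact minimizer. (ii) For any family that is $G$-Lipschitz on the ball, $\operatorname{poly}(s)\log\log(GR/\varepsilon)$ values give an $\varepsilon$-minimizer. (iii) The double logarithm cannot be removed, and without function values $\Omega(\log(1/\varepsilon))$ calls can be necessary. The upper bounds are global and need no growth, uniqueness or nondegeneracy condition. They count oracle calls only; the work between calls is not polynomial.

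**Key Words.** Nonsmooth convex optimization; Finite termination; Function value information; Oracle complexity; Moreau–Yosida regularization.

**MSC 2020 subject classifications.** 90C25, 90C56, 90C60, 14P10.

## 1. Introduction

We study the problem

$$
(P)\qquad f^*=\min_{x\in\mathbb R^n}f(x),\tag{1.1}
$$

where $f$ is convex, need not be differentiable, and is accessible through an oracle. For a strictly convex quadratic, the conjugate gradient (CG) method solves (P) in at most $n$ steps of exact arithmetic [11], however badly conditioned the problem is.

Yuan, Wei and Li [25] extended a CG method to nonsmooth problems by applying it to the Moreau–Yosida regularization of $f$. Their motivating example is the image restoration model

$$
f(x)=\|Ax-b\|^2+\|Bx\|_1.\tag{1.2}
$$

They stress that their search direction uses function values as well as gradients, through the secant equation of [23], and they establish convergence without a rate. This leaves two questions. Does the data-independent termination of CG have a nonsmooth counterpart? How much can function values gain?

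For Lipschitz convex functions in general, the number of value and subgradient calls needed at high accuracy is of order $n\log(1/\varepsilon)$ [20]. Values alone also give a logarithmic bound [21], at a higher cost in the dimension [15]. A model such as (1.2), however, is determined by finitely many real numbers, as a quadratic is. We therefore suppose that the *form* of the model is known and its *data* are not.

If $f$ depends analytically on $x$ and on $p$ parameters, then $2p+1$ generic values identify it [22]. For nonsmooth models, identification can be impossible. The function $\max\{x^2,\,2cx-c^2+a\}$ differs from $x^2$ only on an interval of length $2\sqrt a$, which may lie anywhere. One must minimize the function without learning it.

Earlier finite termination results need special structure or have bounds that depend on the instance. Jacobson and Oksman [12] use values to minimize homogeneous functions. Li [17] proves termination of CG on certain quadratic splines under nondegeneracy. The usual bound for Kelley's method [14] on a polyhedral function is the number of pieces, which can be exponential in the size of the model. The polynomial oracle bounds in [3, 8, 13] involve an encoding length or a condition number.

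Superlinear convergence is known for the outer iterations of certain proximal and bundle methods, under regularity conditions [5, 19]. With all calls counted, it is known for sharp problems with known optimal value [2], and for certain finite maxima when higher derivatives are available [6, 16]. In these results the fast rate begins in a neighborhood that depends on the instance.

We work with semialgebraic families of size $s$, defined in Section 2, whose members have a minimizer in a known ball of radius $R$. Our results are the following.

(i) If every member is a finite maximum of convex polynomials, an exact minimizer can be found from $\operatorname{poly}(s)$ exact function values (Theorem 5.1). This covers (1.2), any convex quadratic plus a finite linear programming value function, and Lagrangian duals of 0–1 programs, all with arbitrary real data.

(ii) If the members are $G$-Lipschitz on the ball, an $\varepsilon$-minimizer can be found from $\operatorname{poly}(s)\log\log(GR/\varepsilon)$ exact values (Theorem 4.1). This covers second-order cone and semidefinite models. A similar bound holds for values of the Moreau–Yosida regularization.

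(iii) The double logarithm is necessary for a family of piecewise quadratics in one variable. If the oracle returns subgradients and Moreau–Yosida gradients but no values, then $\Omega(\log(1/\varepsilon))$ calls are necessary even for a family covered by (i) (Theorem 6.1).

To our knowledge, the bounds in (i) and (ii) are new. They concern information complexity: the algorithm is not a CG iteration, and it handles exponentially long lists between calls.

Section 2 collects the tools, and Section 3 describes the algorithm. Sections 4 and 5 prove (ii) and (i). Section 6 gives examples and lower bounds, and Section 7 concludes. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. The symbol $\operatorname{poly}(k)$ denotes a quantity at most $(k+1)^C$ for an absolute constant $C$.

## 2. Elements of convex analysis and semialgebraic geometry

For $\lambda>0$, the Moreau–Yosida regularization of $f$ is

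$$
F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{2.1}
$$

It is convex, has the same minimizers and minimum as $f$, and has a $1/\lambda$-Lipschitz gradient. The minimizer $p(x)$ in (2.1) satisfies $f(p(x))\le F(x)$.

We use three classical results.

- *Helly's theorem.* If finitely many convex sets in $\mathbb R^n$ have empty intersection, then so do some $n+1$ or fewer of them.
- *John's theorem.* Every convex body $S\subset\mathbb R^n$ satisfies $\Phi(\mathbb B)\subset S\subset\Phi(n\mathbb B)$ for some invertible affine map $\Phi$.
- *Markov's inequality.* If a polynomial of degree at most $n$ is bounded in absolute value by $r$ on $[0,T]$, its derivative is bounded there by $2n^2r/T$.

A set has *complexity at most $E$*, where $E\ge2$, if it is a Boolean combination of sign conditions on at most $E$ real polynomials of degree at most $E$. The coefficients are unrestricted. We put $\dim\emptyset=-1$ and use the following facts.

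**(S1)** [1, Chapter 14] Consider a formula with $k$ variables in all, a fixed number of quantifier blocks, and at most $E$ polynomials of degree at most $E$. It defines a set of complexity at most $E^{\operatorname{poly}(k)}$.

**(S2)** [4, Chapter 4] A semialgebraic set has dimension at least $d$ if and only if some projection onto $d$ coordinates has nonempty interior. For a semialgebraic subset of a product, the base points with fibers of dimension $e\ge0$ form a semialgebraic set $Z$. If $Z$ is nonempty, the part lying above it has dimension $\dim Z+e$.

**(S3)** [1, Chapter 7] At most $E$ polynomials of degree at most $E$ realize at most $E^{\operatorname{poly}(k)}$ sign vectors on $\mathbb R^k$.

**(S4)** [1, Chapters 15–16] For $\Gamma=E^{\operatorname{poly}(k)}$, a subset of $\mathbb R^k$ of complexity at most $E$ has at most $\Gamma$ connected components. Any two points of a component are joined within it by a continuous semialgebraic path made of at most $\Gamma$ arcs, on each of which all coordinates are monotone. This is the roadmap theorem, with the algebraic arcs split at the turning points of their coordinates.

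Applying (S2) in both directions gives the following fact.

**Proposition 2.1.** *Let $\Theta$ be semialgebraic of dimension $d\ge0$, and let $\mathcal E\subset\Theta\times\mathbb R^n$ be semialgebraic. Suppose that the fiber of $\mathcal E$ over each $\theta$ has empty interior. Then $\dim\{\theta:(\theta,x)\in\mathcal E\}<d$ for all $x$ in a dense open subset of $\mathbb R^n$.*

Indeed, $\dim\mathcal E<d+n$, so the points $x$ with $d$-dimensional fibers form a set of dimension less than $n$.

**Definition 2.1.** A *family of size $s$* is a collection of convex functions $f_\theta:\mathbb R^n\to\mathbb R$, indexed by $\theta\in\Theta_0\subset\mathbb R^p$, such that $n,p\le s$ and

$$
\{(\theta,x,y):\theta\in\Theta_0,\ y=f_\theta(x)\}\tag{2.2}
$$

has complexity at most $2^s$.

The algorithm knows the family but not $\theta$. A call at $x$ returns $f_\theta(x)$. We write $f_\theta^*$ for the minimum of $f_\theta$, which is assumed to be attained.

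## 3. A Function Value Method for Nonsmooth Problems

The method combines two ways of making progress. Fix a tolerance $\varepsilon\ge0$.

### Progress by lowering the dimension

After the answers $y_1,\dots,y_N$ at the points $x_1,\dots,x_N$, define the *residual set*

$$
\mathcal R=\{\theta\in\Theta_0:\ f_\theta(x_i)=y_i\ \text{ and }\ y_i>f_\theta^*+\varepsilon\ \text{ for all } i\}.\tag{3.1}
$$

It consists of the instances that agree with the answers and are not yet solved. When it is empty, the best queried point is an $\varepsilon$-minimizer.

Let $\Theta$ be a nonempty residual set, of dimension $d$. Call a subset of $\Theta$ *negligible* if it lies in a semialgebraic set of dimension less than $d$. Put

$$
Y(x)=\{y:\ \dim\{\theta\in\Theta:f_\theta(x)=y\}=d\}.\tag{3.2}
$$

An answer outside $Y(x)$ lowers the dimension of the residual set. The other answers lie on an algebraic hypersurface that is known in advance.

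**Lemma 3.1.** *There is a number $D\ge2$ with $\log D\le\operatorname{poly}(s)\log(N+2)$ such that every $Y(x)$ has at most $D$ elements. Moreover, some nonzero squarefree polynomial $H$ of degree at most $D$ satisfies $H(x,y)=0$ whenever $y\in Y(x)$.*

*Proof.* By (S1), the sets $\Theta_0$ and $\{(\theta,z):\theta\in\Theta_0,\ f_\theta^*<z\}$ have complexity $2^{\operatorname{poly}(s)}$. Hence $\Theta$ has complexity at most $(N+1)2^{\operatorname{poly}(s)}$.

By (S2), $y\in Y(x)$ if and only if, for some set $I$ of $d$ coordinates,

$$
\exists a\ \exists r>0\ \forall b\ \exists\theta:\quad \|b-a\|<r\ \Longrightarrow\ \big(\theta\in\Theta,\ \theta_I=b,\ f_\theta(x)=y\big).
$$

There are at most $2^p$ choices of $I$. So $\Sigma=\{(x,y):y\in Y(x)\}$ has complexity at most $E$, with $\log E\le\operatorname{poly}(s)\log(N+2)$.

If some $Y(x)$ were infinite, (S2) would give the graph of $\theta\mapsto f_\theta(x)$ over $\Theta$ dimension at least $d+1$, which is impossible. Thus $Y(x)$ is finite. Each of its elements is then a root of a defining polynomial that does not vanish identically on $\{x\}\times\mathbb R$, so $|Y(x)|\le E^2$.

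It follows also that $\Sigma$ has empty interior, so the product of its nonzero defining polynomials vanishes on it. Let $H$ be the squarefree part of that product, and take $D=E^2$. ∎

### Progress by majority vote

The oracle may keep answering within $Y(x)$. To limit this, we confine the calls to a suitable finite set.

**Definition 3.1.** A nonempty finite set $\mathcal Q\subset\mathbb R^n$ is a *test set* for $\Theta$ if it has the following property. For every selection $y(x)\in Y(x)$, $x\in\mathcal Q$, there is a set $\mathcal C\subset\mathcal Q$ of at most $2n+3$ points for which

$$
\{\theta\in\Theta:\ f_\theta(x)=y(x)>f_\theta^*+\varepsilon\ \text{ for all }x\in\mathcal C\}\tag{3.3}
$$

is negligible. We call $\mathcal C$ a *certificate* for the selection.

The *pattern* of $\theta\in\Theta$ assigns to each $x\in\mathcal Q$ the value $f_\theta(x)$ if that value is in $Y(x)$, and a symbol $*$ otherwise. We shall halve the number of possible patterns by checking certificates for the majority selection. This technique comes from exact learning [9, 10]. Locating a point among exponentially many sign patterns with few tests is also the theme of [7, 18], where the parameter can be tested directly.

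### The method

**Algorithm 1.** Dimension Reduction Algorithm.

**Step 0.** Start with no calls, so that $\mathcal R=\Theta_0$. Update $\mathcal R$ by (3.1) after every call.

**Step 1.** If $\mathcal R=\emptyset$, return the best queried point. Otherwise begin a phase: fix $\Theta=\mathcal R$ and $d=\dim\Theta$, choose a test set $\mathcal Q$, and declare all patterns of points of $\Theta$ live.

**Step 2.** If at some $x\in\mathcal Q$ no value in $Y(x)$ is shared by more than half of the live patterns, call the oracle at that $x$ and go to Step 4.

**Step 3.** Let $y(x)$ be the majority value at each $x\in\mathcal Q$. Call the oracle at all points of a certificate for this selection.

**Step 4.** If $\dim\mathcal R<d$, go to Step 1. Otherwise discard the patterns that disagree with an answer, and go to Step 2.

**Lemma 3.2.** *Let $\Lambda\ge2$. Suppose that every phase uses a test set with*

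$$
\log|\mathcal Q|\le\operatorname{poly}(n)\log(D\Lambda),\tag{3.4}
$$

*where $D$ is given by Lemma 3.1. Then Algorithm 1 returns an $\varepsilon$-minimizer after at most $\operatorname{poly}(s)\log\Lambda$ calls.*

*Proof.* By (2.2), a pattern is determined by the signs of at most $2^sD|\mathcal Q|$ polynomials in $\theta$ of degree at most $2^s$. By (S3) and (3.4), the logarithm of the number of patterns is at most $\operatorname{poly}(s)\log(D\Lambda)$.

Consider a pass through Steps 2–4 that does not end the phase. Every answer of the phase so far lies in the corresponding $Y(x)$. Hence each point of the nonempty set $\mathcal R$ has a pattern that stays live.

If the pass used Step 2, at most half of the live patterns survive. If it used Step 3, some answer differed from the majority value, since otherwise $\mathcal R$ would lie in the negligible set (3.3). Again at most half survive. A phase therefore makes at most $\operatorname{poly}(s)\log(D\Lambda)$ calls.

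There are at most $p+1$ phases. By Lemma 3.1, the total number $N$ of calls satisfies $N\le a\log((N+2)\Lambda)$ with $a=\operatorname{poly}(s)$. The inequality $a\log(N+2)\le (N+2)/2+a\log(2a)$ gives the bound.

At termination the true parameter agrees with all answers but is not in $\mathcal R$. So some queried value is at most $f_\theta^*+\varepsilon$. ∎

**Remark i.** Everything now depends on the size of the test set. A grid of mesh $\varepsilon$ has $\log|\mathcal Q|$ of order $n\log(1/\varepsilon)$. We need a set whose cardinality is polylogarithmic in $1/\varepsilon$ or, for exact minimization, independent of $\varepsilon$.

## 4. Convergence Analysis

In this section we impose the following condition.

**Assumption A.** The family has size $s$. Every member has a minimizer in $R\mathbb B$ and is $G$-Lipschitz on $R\mathbb B$. The numbers $R,G>0$ are known.

We first normalize the problem. For a member $f$, put

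$$
f_1(u)=\frac{f(Ru)-f(0)}{GR},\qquad \hat f(x)=r f_1(x/r)+2(r-1),\quad r=\max\{1,\|x\|\}.
$$

On the set $r\ge\max\{1,\|x\|\}$, the expression $rf_1(x/r)+2(r-1)$ is jointly convex. It is nondecreasing in $r$, because $f_1(0)=0$ and $f_1$ is 1-Lipschitz on $\mathbb B$. Thus $\hat f$ is its minimum over $r$, and is convex.

We have $\hat f=f_1$ on $\mathbb B$ and $\hat f(x)\ge f_1(x/r)$ everywhere. So an $\varepsilon/(GR)$-minimizer $x$ of $\hat f$ gives the $\varepsilon$-minimizer $Rx/r$ of $f$. Once $f(0)$ is known, each value of $\hat f$ costs one value of $f$. By (S1), the new family has size $\operatorname{poly}(s)$.

We may therefore assume that all members belong to the class $\mathcal F$ of convex functions satisfying

$$
\|x\|-2\le f(x)\le3\|x\|\qquad(x\in\mathbb R^n).\tag{4.1}
$$

Such functions are 3-Lipschitz. In the lemmas below, $0<\varepsilon\le1/16$ and $\Lambda=\log(1/\varepsilon)$.

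For an affine map $W$, put $|W|=\max_{w\in\mathbb B}\|W(w)\|$. Then $W$ is $|W|$-Lipschitz, and $\|W(w)\|\le|W|\max\{1,\|w\|\}$. A *shear* is a map $W(w)=Mw+u$ with $M$ strictly lower triangular. A set $Z$ is *$\rho$-dense* in $S$ if each point of $S$ is within distance $\rho$ of a point of $Z$. Define

$$
T=8n^2(n+1),\quad \kappa=e^{-2T},\quad\rho=\kappa^4,\quad m=\frac{n(n+1)}2+1,\quad\sigma=\frac{\kappa}{m(2n+3)}.
$$

The logarithms of $1/\rho$ and $1/\sigma$ are polynomial in $n$.

The first lemma says that a few subgradients of a well-scaled convex function detect every shear.

**Lemma 4.1.** *Let $q:\mathbb R^n\to\mathbb R$ be convex, with $\min q=0$ and $\mathbb B\subset\{q\le1\}\subset n\mathbb B$. Let $Z\subset(n+2)\mathbb B$ be finite and $\rho$-dense in $(n+1)\mathbb B$, and choose $\zeta(w)\in\partial q(w)$ for each $w\in Z$. Then there are $w_1,\dots,w_m\in Z$ such that, with $\zeta_i=\zeta(w_i)$,*

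$$
\max_{i\le m}\frac{|\zeta_i^TW(w_i)-\tau|}{1+\|\zeta_i\|}\ge\sigma|W|\quad\text{for every shear }W\text{ and every }\tau\in\mathbb R.\tag{4.2}
$$

*Proof.* Call $w\in Z$ *outer* if $q(w)>1$. For such a point, comparison with a minimizer gives $\|\zeta(w)\|\ge1/(2n+2)$. Put $\nu(w)=\zeta(w)/\|\zeta(w)\|$. Since $q(\nu(w))\le1<q(w)$, the subgradient inequality gives $\nu(w)^Tw>1$.

We claim that every shear with $|W|=1$ satisfies

$$
\nu(w)^TW(w)\ge\kappa\quad\text{at some outer point }w.\tag{4.3}
$$

Suppose not. Then $V(w)=W(w)-2\kappa w$ satisfies $\nu(w)^TV(w)<-\kappa$ at every outer point.

Let $\alpha=\kappa^2$. Given $w\in Z$ with $q(w)\le1$, choose $w'\in Z$ within distance $\rho$ of $w+\alpha V(w)$. Then $\|w'-w\|\le\alpha(n+2)$. Since $V$ is 2-Lipschitz,

$$
\|w'-w-\alpha V(w')\|\le2\alpha^2(n+2)+\rho<\alpha\kappa.
$$

If $w'$ were outer, this would give $\nu(w')^T(w'-w)<0$, and hence $q(w)>q(w')>1$. So $q(w')\le1$, and the step can be repeated indefinitely without leaving $n\mathbb B$.

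The identity $W(w)=\frac32W(w/2)-\frac12W(-w/2)$ shows that $\|W(a)\|\ge1/2$ for some $a\in\frac12\mathbb B$. Start the steps at a point $z\in Z$ within distance $\rho$ of $a$. Then $q(z)\le1$ and $\|W(z)\|>1/4$.

Let $\omega$ be the polygonal curve that visits the successive points at times $0,\alpha,2\alpha,\dots$. It stays in $n\mathbb B$ and satisfies

$$
\|\dot\omega-W(\omega)\|\le2\kappa n+\rho/\alpha+\alpha(n+2)\le3\kappa n.
$$

Let $\gamma$ solve $\dot\gamma=W(\gamma)$ with $\gamma(0)=z$. Gronwall's inequality gives $\|\gamma-\omega\|\le3\kappa ne^T\le1$ on $[0,T]$. Since $M^n=0$, the curve $\gamma$ is a polynomial of degree at most $n$. Markov's inequality yields

$$
\|W(z)\|=\|\dot\gamma(0)\|\le2n^2(n+1)/T=1/4.
$$

This contradiction proves (4.3).

Now take any pair $(W,\tau)$ with $W\ne0$. After changing both signs if necessary, $\tau\le0$. By (4.3), some outer point satisfies

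$$
\frac{\zeta(w)^TW(w)-\tau}{1+\|\zeta(w)\|}\ge\frac{\kappa|W|}{2n+3}.
$$

As $w$ ranges over $Z$, the left sides form a finite set of linear functionals on the $m$-dimensional space of pairs $(W,\tau)$. Choose among them a basis of their span with maximal volume. By Cramer's rule, each functional is a combination of the chosen ones with coefficients in $[-1,1]$. This gives (4.2), after repeating points if fewer than $m$ were chosen. ∎

A *frame* is a map $\Phi(w)=b+Lw$, where $L$ is lower triangular with positive diagonal. By the Cholesky factorization, the map in John's theorem can be taken to be a frame. Two frames $\Phi,\Psi$ are *$K$-close*, for $K\ge1$, if $|\Phi^{-1}\Psi|\le K$ and $|\Psi^{-1}\Phi|\le K$. The constants multiply along a chain of close frames.

Fix a nonzero polynomial $H(x,y)$ of degree at most $D$, where $D\ge2$. Where $H_y\ne0$, put $g=-\nabla_xH/H_y$. This is the slope of the hypersurface $H=0$.

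A *configuration of level $\delta$* consists of a frame $\Phi$, a number $c$, and triples $(w_i,h_i,\zeta_i)$, $i\le m$. With $x_i=\Phi(w_i)$ and $y_i=c+\delta h_i$, it must satisfy:

(a) $H(x_i,y_i)=0$, $H_y(x_i,y_i)\ne0$ and $\zeta_i=L^Tg(x_i,y_i)/\delta$;

(b) $\delta/(3n)\le L_{kk}\le3$, $\ \|w_i\|\le n+2$, $\ \|\zeta_i\|\le9/\delta$ and $1\le h_i\le(2n+2)(1+\|\zeta_i\|)$;

(c) inequality (4.2).

The next lemma is the main step. A configuration cannot slide far along the hypersurface, so there are few essentially different ones. The use of short semialgebraic paths is in the spirit of Yomdin's quantitative Sard theorem [24].

**Lemma 4.2.** *For each $\delta\in[\varepsilon/2,1]$ there is a set of at most $(D\Lambda)^{\operatorname{poly}(n)}$ frames such that the frame of every configuration of level $\delta$ is 2-close to one of them.*

*Proof.* Let $\xi\in\mathbb R^r$, with $r=mn+m+n$, list the coordinates of the $w_i$, the numbers $\log h_i$, and the numbers $\log L_{kk}$. By (b), each entry ranges over an interval of length $O(n\Lambda)$.

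By (S1), the configurations form a set of complexity $D^{\operatorname{poly}(n)}$ in $\operatorname{poly}(n)$ variables. Restricting $\xi$ to a box adds only linear inequalities in those variables. So (S4) holds for every such restriction with a single $\Gamma=D^{\operatorname{poly}(n)}$, independent of the box.

Cover the range of $\xi$ by boxes of side

$$
\eta=\frac{\sigma}{2(2n+3)r\Gamma}.
$$

For each box, choose one configuration from each connected component of the restricted set. This gives at most $(D\Lambda)^{\operatorname{poly}(n)}$ frames. It remains to show that two configurations in the same component have 2-close frames.

Join them by a path from (S4). The path is absolutely continuous, and $\int\|\dot\xi\|_1\le r\Gamma\eta$. Along it, write

$$
L^{-1}(\dot b+\dot Lw)=W(w)+\Delta w,\qquad\Delta=\operatorname{diag}(\dot L_{kk}/L_{kk}).
$$

Since $L$ is triangular, $W$ is a shear. Differentiating $H(x_i,y_i)=0$ gives $\dot y_i=g(x_i,y_i)^T\dot x_i$, that is,

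$$
\zeta_i^TW(w_i)-\dot c/\delta=\dot h_i-\zeta_i^T(\Delta w_i+\dot w_i).
$$

By (b), the right side is at most $(2n+2)(1+\|\zeta_i\|)\|\dot\xi\|_1$ in absolute value. Applying (4.2) with $\tau=\dot c/\delta$, we obtain

$$
\int|W+\Delta|\le\frac{2n+3}{\sigma}\int\|\dot\xi\|_1\le\frac12.
$$

For a fixed point $x$, the vector $v=\Phi^{-1}(x)$ satisfies $\dot v=-W(v)-\Delta v$. Hence $\max\{1,\|v\|\}$ changes by a factor of at most $e^{1/2}<2$ along the path, in either direction. The two frames are therefore 2-close. ∎

We say that a convex function $f$ *touches* $H$ at $x$ if

$$
H(x,f(x))=0,\qquad H_y(x,f(x))\ne0,\qquad g(x,f(x))\in\partial f(x).
$$

**Lemma 4.3.** *Let $U\subset\mathbb R^n$ be dense and open. There is a nonempty finite set $\mathcal Q\subset U$ satisfying (3.4) with the following property: if $f\in\mathcal F$ touches $H$ at every point of $\mathcal Q$, then $\mathcal Q$ contains an $\varepsilon$-minimizer of $f$.*

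*Proof.* Put $J=\lceil\log_2(1/\varepsilon)\rceil$, $\delta_j=2^{-j}$ and $K=12n$. Let $\mathcal A$ consist of the identity frame and the frames from Lemma 4.2 for the levels $\delta_0,\dots,\delta_J$.

For each $\Psi\in\mathcal A$, choose a set of $2^{\operatorname{poly}(n)}$ points in $\Psi^{-1}(U)$ that is $(\rho/K)$-dense in $K(n+1)\mathbb B$. Let $\mathcal Q$ be the union of the images of these sets under their frames. Then (3.4) holds. Moreover,

$$
\Phi^{-1}(\mathcal Q)\text{ is }\rho\text{-dense in }(n+1)\mathbb B\quad\text{if }\Phi\text{ is }K\text{-close to a member of }\mathcal A.\tag{4.4}
$$

Let $f$ be as in the statement, with minimizer $x^*$, and put $S_j=\{f\le f^*+\delta_j\}$. Choose frames with $\Phi_j(\mathbb B)\subset S_j\subset\Phi_j(n\mathbb B)$. By (4.1), $S_j$ lies in $3\mathbb B$ and contains a ball of radius $\delta_j/3$. So the singular values of the matrix of $\Phi_j$ lie in $[\delta_j/(3n),3]$, and hence so do its diagonal entries.

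We show by induction that each $\Phi_j$ is $K$-close to a member of $\mathcal A$. The bounds just given show that $\Phi_0$ is $12n$-close to the identity.

Assume the claim for some $j<J$, and let $L$ be the matrix of $\Phi_j$. By (4.4), Lemma 4.1 applies to

$$
q(w)=\frac{f(\Phi_j(w))-f^*}{\delta_j},\qquad Z=\Phi_j^{-1}(\mathcal Q)\cap(n+2)\mathbb B,
$$

with the subgradients $L^Tg/\delta_j$ supplied by touching. Take the resulting $w_i,\zeta_i$, and put $c=f^*-\delta_j$ and $h_i=q(w_i)+1$.

Conditions (a) and (c) hold by construction. Condition (b) follows from the bounds on $L$, from $\|g\|\le3$, and from $q(w_i)\le(2n+2)\|\zeta_i\|$. Thus $\Phi_j$ is the frame of a configuration, and it is 2-close to a member of $\mathcal A$.

Convexity gives $S_{j+1}\subset S_j\subset x^*+2(S_{j+1}-x^*)$. So $\Phi_{j+1}$ is $3n$-close to $\Phi_j$, and therefore $6n$-close to a member of $\mathcal A$. This completes the induction.

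Finally, (4.4) shows that $\mathcal Q$ meets $\Phi_J(\mathbb B)\subset S_J$. ∎

**Remark ii.** The function $f$ in Lemma 4.3 need not belong to the family. This matters because a majority selection need not come from any member.

**Theorem 4.1. (Global Doubly Logarithmic Bound)** *Suppose that Assumption A holds and $0<\varepsilon\le GR/16$. A deterministic algorithm finds an $\varepsilon$-minimizer of any member of the family from at most*

$$
\operatorname{poly}(s)\,\log\log\frac{GR}{\varepsilon}
$$

*exact function values.*

*Proof.* Normalize as above. By Lemma 3.2, it suffices to construct a test set satisfying (3.4) in each phase. Take $H$ from Lemma 3.1, and consider the semialgebraic set

$$
\mathcal E=\{(\theta,x)\in\Theta\times\mathbb R^n:\ H(x,f_\theta(x))=0\text{ and }f_\theta\text{ does not touch }H\text{ at }x\}.
$$

Since $H$ is squarefree, $H$ and $H_y$ are coprime in $\mathbb R(x)[y]$. So there is a nonzero polynomial $\chi(x)$ that vanishes at every $x$ for which they have a common root.

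Suppose that the fiber of $\mathcal E$ over some $\theta$ contained an open ball. Choose $x$ in that ball at which $f_\theta$ is differentiable and $\chi(x)\ne0$. Differentiating $H(x,f_\theta(x))=0$ shows that $f_\theta$ touches $H$ there, a contradiction.

Proposition 2.1 now gives a dense open set $U$ such that $\mathcal E_x=\{\theta:(\theta,x)\in\mathcal E\}$ is negligible for every $x\in U$. Take $\mathcal Q\subset U$ from Lemma 4.3. We show that it is a test set.

Let $y(x)\in Y(x)$, $x\in\mathcal Q$, be a selection. For each $x\in\mathcal Q$, some $\theta\notin\mathcal E_x$ has $f_\theta(x)=y(x)$. Thus $y(x)\ge\|x\|-2$, and

$$
\ell_x(z)=y(x)+g(x,y(x))^T(z-x)
$$

is well defined and satisfies $\ell_x(z)\le3\|z\|$. Moreover,

$$
f_\theta(x)=y(x),\ \ \theta\notin\mathcal E_x\quad\Longrightarrow\quad\ell_x\le f_\theta.\tag{4.5}
$$

If $\ell_x(x')>y(x')$ for some $x,x'\in\mathcal Q$, then (4.5) shows that $\{x,x'\}$ is a certificate.

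Otherwise the function

$$
\tilde f(z)=\max\Big\{\|z\|-2,\ \max_{x\in\mathcal Q}\ell_x(z)\Big\}
$$

belongs to $\mathcal F$, equals $y$ on $\mathcal Q$, and touches $H$ at every point of $\mathcal Q$. Let $\mu=\min\tilde f$. By Lemma 4.3, some $\hat x\in\mathcal Q$ has $y(\hat x)\le\mu+\varepsilon$.

The convex sets $\{z:\|z\|-2<\mu,\ \ell_x(z)<\mu\}$, $x\in\mathcal Q$, have empty intersection. By Helly's theorem, so do those indexed by some set $\mathcal C_0$ of at most $n+1$ points. Put $\mathcal C=\mathcal C_0\cup\{\hat x\}$.

Suppose that $f_\theta=y$ on $\mathcal C$ and that $\theta$ avoids the negligible set $\bigcup_{x\in\mathcal C_0}\mathcal E_x$. Then (4.1) and (4.5) give $f_\theta^*\ge\mu$, so $y(\hat x)\le f_\theta^*+\varepsilon$. Hence $\mathcal C$ is a certificate. ∎

**Corollary 4.1.** *Suppose that every member of a family of size $s$ has a minimizer in a known ball $R\mathbb B$. Let $0<\varepsilon\le R^2/(8\lambda)$. Then $\operatorname{poly}(s)\log\log(2R^2/(\lambda\varepsilon))$ exact values of the Moreau–Yosida regularization suffice to find $x$ with $f(p(x))\le f^*+\varepsilon$.*

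*Proof.* By (2.1) and (S1), the regularizations form a family of size $\operatorname{poly}(s)$. They are $(2R/\lambda)$-Lipschitz on $R\mathbb B$. Apply Theorem 4.1 and use $f(p(x))\le F(x)$. ∎

## 5. Finite Termination

When each smooth piece of the objective is a global convex minorant, the test set can be made independent of the accuracy.

**Assumption B.** The family has size $s$. Every member has a minimizer in a known ball $R\mathbb B$ and is a maximum of finitely many convex polynomials.

No Lipschitz bound is required, and the pieces are not given to the algorithm.

**Theorem 5.1. (Finite Termination)** *Under Assumption B, a deterministic algorithm finds an exact minimizer of any member of the family from at most $\operatorname{poly}(s)$ exact function values. The bound is independent of $R$ and of the data $\theta$.*

*Proof.* Run Algorithm 1 with $\varepsilon=0$. By Lemma 3.2, it suffices to construct in each phase a test set with at most $(n+2)D^{2n+2}$ points.

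Take $H$ from Lemma 3.1. Let $\mathcal P$ be the set of convex polynomials $\varphi$ with $H(x,\varphi(x))\equiv0$. These are roots of a nonzero polynomial over the field $\mathbb R(x)$, so $|\mathcal P|\le D$.

Let $\mathcal E$ consist of the pairs $(\theta,x)\in\Theta\times\mathbb R^n$ for which $H(x,f_\theta(x))=0$ but no $\varphi\in\mathcal P$ satisfies both $\varphi\le f_\theta$ and $\varphi(x)=f_\theta(x)$. This set is semialgebraic. Its fiber over $\theta$ lies in the union of the zero sets of $H(x,\psi(x))$, where $\psi$ ranges over the pieces of $f_\theta$ outside $\mathcal P$. Hence that fiber has empty interior.

By Proposition 2.1, there is a dense open set $U$ on which the fibers $\mathcal E_x$ are negligible. Shrink $U$, keeping it dense and open, so that distinct members of $\mathcal P$ have distinct values at each of its points. For $x\in U$ and $y\in Y(x)$, there is then exactly one $\varphi_{x,y}\in\mathcal P$ with $\varphi_{x,y}(x)=y$, and

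$$
f_\theta(x)=y,\ \ \theta\notin\mathcal E_x\quad\Longrightarrow\quad\varphi_{x,y}\le f_\theta.\tag{5.1}
$$

If $\mathcal P$ is empty, then $Y(x)$ is empty on $U$, and any single point of $U$ is a test set. Assume from now on that $\mathcal P\ne\emptyset$.

For a nonempty subset $\mathcal S\subset\mathcal P$, let

$$
\mu(\mathcal S)=\min_{x\in R\mathbb B}\ \max_{\varphi\in\mathcal S}\varphi(x),
$$

and let $v(\mathcal S)$ be the minimizer of least norm. Call these points *vertices*.

Apply Helly's theorem to the sets $R\mathbb B\cap\{\varphi<\mu(\mathcal S)\}$. It shows that at most $n+1$ members of $\mathcal S$ already give the value $\mu(\mathcal S)$. Apply it again to the sets $\{x:\varphi(x)\le\mu(\mathcal S),\ \|x\|<\|v(\mathcal S)\|\}$. Adding at most $n+1$ further members then gives the same vertex. So there are at most $D^{2n+2}$ vertices.

For each vertex $v$, choose $\beta_v>0$ smaller than every positive number of the form $y-\varphi(v)$, with $y\in Y(v)$ and $\varphi\in\mathcal P$. This is possible because both sets are finite. Choose $n+1$ *satellites* $x\in U$ whose convex hull contains $v$, so close to $v$ that

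$$
\varphi(x)<\varphi(v)+\beta_v\qquad\text{for all }\varphi\in\mathcal P.\tag{5.2}
$$

Let $\mathcal Q$ consist of all vertices and their satellites.

Given a selection $y$, put

$$
\mathcal S=\{\varphi_{x,y(x)}:x\text{ is a satellite}\},\qquad v=v(\mathcal S),\qquad\mu=\mu(\mathcal S).
$$

Let $\mathcal C$ consist of $v$, its $n+1$ satellites, and at most $n+1$ satellites whose polynomials already give the value $\mu$. Then $|\mathcal C|\le2n+3$.

Suppose that $f_\theta=y$ on $\mathcal C$ and that $\theta\notin\mathcal E_x$ for each satellite $x\in\mathcal C$. Since $f_\theta$ has a minimizer in $R\mathbb B$, (5.1) gives $f_\theta^*\ge\mu$.

By convexity, $y(v)\le y(x)$ for some satellite $x$ of $v$. With $\varphi=\varphi_{x,y(x)}$, (5.2) gives $y(v)<\varphi(v)+\beta_v$. The choice of $\beta_v$ now forces

$$
y(v)\le\varphi(v)\le\mu\le f_\theta^*.
$$

So the set (3.3) is negligible, and $\mathcal C$ is a certificate. ∎

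**Remark iii.** A known ball is needed. On the family $\max\{-x,x-c\}$ with $c>0$, a deterministic method making boundedly many calls sees only the function $-x$ when $c$ is large enough.

## 6. Examples and Lower Bounds

**Examples.** In each example, $\theta$ lists all the numerical data. We restrict $\theta$ so that the function is finite and convex and has a minimizer in $R\mathbb B$. For Theorem 4.1 we also impose the Lipschitz bound. By (S1), these restrictions keep the size polynomial.

1. Let
$$
f(x)=x^TQx+a^Tx+\inf_u\{c^Tu:\ Ax+Bu+b\in\mathcal K\},\qquad Q\succeq0,
$$
where $\mathcal K$ is a product of orthants, second-order cones and positive semidefinite cones. By (S1), the size is polynomial in the dimensions, so Theorem 4.1 applies. No strict complementarity or constraint qualification is needed.

2. If $\mathcal K$ is an orthant, the infimum is a finite maximum of affine functions of $x$. Theorem 5.1 then gives an exact minimizer from polynomially many values. It applies in the same way to (1.2).

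3. Let $X\subset\{0,1\}^k$ be any known nonempty set, and consider the Lagrangian dual function
$$
f(x)=\max_{u\in X}\{c^Tu+x^T(Au-b)\}.
$$
Its graph is described by at most $2^k$ quadratic polynomials in $(\theta,x,y)$. Theorem 5.1 gives an exact minimizer from $\operatorname{poly}(n+k)$ values.

**Lower bounds.** Both families below have $n=1$, two parameters and constant size. They satisfy Assumption A with $R=1$ and $G=2$.

**Theorem 6.1.** *The following worst-case bounds hold for deterministic algorithms as $\varepsilon\to0$.*

*(i) For the piecewise linear-quadratic family*

$$
f(x)=\max\big\{-ax,\ x^2-\max\{c-x,0\}^2\big\},\qquad a,c\in(0,1],
$$

*finding an $\varepsilon$-minimizer takes $\Omega(\log\log(1/\varepsilon))$ calls, even if each call returns a value and a subgradient. In particular, no bounded number of calls finds exact minimizers.*

*(ii) For the family $f(x)=a|x-c|$ with $a,c\in(0,1]$, finding an $\varepsilon$-minimizer takes $\Omega(\log(1/\varepsilon))$ calls if each call returns only a subgradient of $f$ and the gradient of $F$ with $\lambda=1$.*

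*Proof.* Suppose that $J$ members have their $\varepsilon$-minimizers in pairwise disjoint intervals. Suppose also that the answer at a point outside a member's interval depends only on the point and on which side of the interval it lies. An adversary can then keep at least $(k-1)/2$ of any $k$ remaining members after each call. So at least $\log_2(J+1)-1$ calls are needed. In both parts, take $a=\sqrt\varepsilon$.

(i) Use the values $c=4^{-j}$ with $12a<c\le1$. There are $\Omega(\log(1/\varepsilon))$ of them. The minimizer is $x^*=c^2/(2c+a)\ge c/3$.

For $x\le c/4$, the answer is $(-ax,-a)$, and $f(x)-f^*=a(x^*-x)>\varepsilon$. For $x\ge c$, the answer is $(x^2,2x)$, and $f(x)-f^*\ge c^2>\varepsilon$. The intervals $(c/4,c)$ therefore have the required properties.

(ii) The $\varepsilon$-minimizers form the interval $[c-a,c+a]$. Outside it, both $f'(x)$ and $F'(x)$ equal $a\operatorname{sign}(x-c)$. There are $\Omega(1/a)$ disjoint intervals of this form. ∎

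Part (i) shows that the dependence on $\varepsilon$ in Theorem 4.1 is optimal. It also shows that Theorem 5.1 does not extend to all convex piecewise polynomials. The family in (ii) satisfies Assumption B, so for it function values replace a logarithmic number of calls by a constant.

## 7. Conclusion

Measured in oracle calls, the data-independent termination of CG has a nonsmooth counterpart. For a known semialgebraic family of finite maxima of convex polynomials, with minimizers in a known ball, polynomially many exact values give an exact minimizer. For general semialgebraic convex families that are Lipschitz on the ball, the additional cost is a factor $\log\log(1/\varepsilon)$, and this factor is unavoidable. Neither bound is possible with subgradients and Moreau–Yosida gradients alone. This gives a precise sense in which the function value information emphasized in [25] is essential.

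The proofs rely on exact values and on unrestricted computation between calls. We do not know whether the bounds persist for inexact Moreau–Yosida values like those in [25], or for which families they can be attained with storage comparable to that of CG.

## References

[1] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[2] V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[3] D. Dadush, L. A. Végh, G. Zambelli, On finding exact solutions of linear programs in the oracle model, *Proceedings of SODA*, 2022.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] M. Fukushima, L. Qi, A globally and superlinearly convergent algorithm for nonsmooth convex minimization, *SIAM Journal on Optimization*, 6(1996), pp. 1106–1120.

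[6] B. Gebken, M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236, 2026.

[7] D. Grigoriev, Topological complexity of the range searching, *Journal of Complexity*, 16(2000), pp. 50–53.

[8] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] T. Hegedüs, Generalized teaching dimensions and the query complexity of learning, *Proceedings of COLT*, 1995.

[10] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, *Journal of the ACM*, 43(1996), pp. 840–862.

[11] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *Journal of Research of the National Bureau of Standards*, 49(1952), pp. 409–436.

[12] D. H. Jacobson, W. Oksman, An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions, *Journal of Mathematical Analysis and Applications*, 38(1972), pp. 535–552.

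[13] H. Jiang, Minimizing convex functions with rational minimizers, *Journal of the ACM*, 70(2023).

[14] J. E. Kelley, The cutting-plane method for solving convex programs, *Journal of the Society for Industrial and Applied Mathematics*, 8(1960), pp. 703–712.

[15] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335, 2026.

[16] A. S. Lewis, C. Wylie, A simple Newton method for local nonsmooth optimization, arXiv:1907.11742, 2019.

[17] W. Li, A conjugate gradient method for the unconstrained minimization of strictly convex quadratic splines, *Mathematical Programming*, 72(1996), pp. 17–32.

[18] F. Meyer auf der Heide, A polynomial linear search algorithm for the n-dimensional knapsack problem, *Journal of the ACM*, 31(1984), pp. 668–676.

[19] R. Mifflin, C. Sagastizábal, A VU-algorithm for convex minimization, *Mathematical Programming*, 104(2005), pp. 583–608.

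[20] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[21] V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, *Mathematical Notes*, 59(1996), pp. 69–74.

[22] E. D. Sontag, For differential equations with r parameters, 2r+1 experiments are enough for identification, *Journal of Nonlinear Science*, 12(2002), pp. 553–583.

[23] Z. Wei, G. Li, L. Qi, New quasi-Newton methods for unconstrained optimization problems, *Applied Mathematics and Computation*, 175(2006), pp. 1156–1188.

[24] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen*, 264(1983), pp. 495–515.

[25] G. Yuan, Z. Wei, G. Li, A modified Polak–Ribière–Polyak conjugate gradient algorithm for nonsmooth convex programs, *Journal of Computational and Applied Mathematics*, 255(2014), pp. 86–96.
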